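# Conditional Limit Theorems under Almost Linearly Many Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniform point of a polytope $\{x\in\mathbb R^N_{\ge0}:Ax=b\}$ is a vector of independent exponentials conditioned on $d$ linear constraints. For small $d$, the maximum entropy principle correctly predicts its marginals. We determine how large $d$ may be for arbitrary constraint matrices with comparable leverage scores. The worst-case error of the maximum entropy prediction for one coordinate has order $\min\{1,d^{3/2}/N\}$, so the principle breaks down at $N^{2/3}$ constraints. Independence lasts much longer. If means and leverage scores are taken at the centroid, it persists up to $d=N/\mathrm{polylog}(N)$. In this range we find, up to absolute constants, the total variation distance between every set of coordinates and independent exponentials. We also identify the Gaussian trade-off curve of the optimal test at the transition. Our starting point is the analysis of membership inference by Leemann, Pawelczyk and Kasneci, in which the unobserved terms of a sum act as noise. We replace its central limit step by an exact identity, which remains useful when the sum is far from Gaussian.

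## 1 Introduction

Conditioned random variables are often replaced by independent ones that satisfy the constraints only on average. Physicists call this the equivalence of ensembles, and statisticians know it as the maximum entropy principle. For a fixed number of constraints it is justified by the classical conditional limit theorems [7, 8, 9, 24].

Many models, however, have a number of constraints $d$ that grows with the number of variables $N$. Chatterjee, Diaconis and Sly [5] observed that equivalence of ensembles can survive conditioning on a high-dimensional statistic. They proved it for doubly stochastic matrices, where $d\approx2\sqrt N$. For general constraint matrices, the limit theorems we know of concern few constraints [12]. This leaves two questions open. *How many constraints can be imposed before the maximum entropy marginals become wrong? Which sets of coordinates still look independent?* The usual tool is a local central limit theorem for the vector of constraints, and it can fail once $d\gg\sqrt N$.

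We approach these questions through an idea from privacy. Leemann, Pawelczyk and Kasneci [20] study an attacker who sees the average of $n$ gradients in $\mathbb R^d$ and must decide whether a given gradient contributed to it. They treat the other gradients as Gaussian noise. The log-likelihood ratio is then quadratic, and the attacker's trade-off curve is approximately Gaussian with a parameter governed by $d/n$. The marginal density of a conditioned vector is a likelihood ratio of the same kind. This suggests that $d/N$ is the relevant small parameter, well beyond the range of the central limit theorem.

We prove that the quadratic part of this prediction is correct for almost linearly many constraints, while its linear part can fail much earlier. Our contributions are as follows:

1. **Sharp criterion for independence:** For balanced polytopes with $d\le N/\mathrm{polylog}(N)$, the distance of any set of coordinates from independent exponentials is determined by one block of a projection matrix (Theorem 4.1).
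2. **Exact behavior at the transition:** The optimal test has a Gaussian trade-off curve with an explicit parameter (Theorem 4.2). Linear statistics satisfy a central limit theorem in the same range (Theorem 4.3).
3. **Threshold for the maximum entropy principle:** Its marginals are correct for all balanced polytopes when $d=o(N^{2/3})$. Both this range and our error rate are optimal (Theorems 5.1 and 5.2).

## 2 Related Work

**Conditional limit theorems.** For the simplex ($d=1$), Diaconis and Freedman [9] show that $k$ coordinates are at distance of order $k/N$ from independent exponentials. Theorem 4.1 extends this estimate to almost linearly many constraints. Gamboa and Venker [12] consider general polytopes with several constraints. They prove that finitely many coordinates become independent exponentials, and they obtain a weighted central limit theorem. Their normalization is the maximum entropy point, which by Theorem 5.2 can give wrong marginals from $N^{2/3}$ constraints on.

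**Structured constraints and volumes.** For row and column sums, [5] treats blocks of side $O(\sqrt n/\log n)$ in an $n\times n$ matrix. Lyu and Mukherjee [21] allow general margins and entry distributions. Both works transfer large deviation bounds from the independent model. Barvinok and Hartigan [1] and Barvinok and Rudelson [2] use the maximum entropy model to estimate volumes. Our argument needs neither symmetry nor a volume formula.

**Techniques.** Writing the score of a sum as a conditional expectation goes back to Stam [23]. Our kernel $\tau$ is the inverse Hessian of Guillemin's potential [15], and integration by parts against inverse Hessians appears in work of Klartag [17] and Fathi [11]. Our matrix moment bound follows Huang and Tropp [16]. Lacker, Mukherjee and Yeung [19] bound the distance to a product measure by off-diagonal Hessian entries, assuming strong log-concavity, which fails here. The quantity $d^{3/2}/N$ also governs likelihood asymptotics with many parameters [22].

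## 3 Preliminaries

### 3.1 Polytopes and Their Independent Ensembles

Let $K=\{x\in\mathbb R^N_{\ge0}:Ax=b\}$ be bounded and contain a positive point, where $A$ has rank $d<N$. Let $X$ be uniform on $K$. For a positive vector $y$, let $\mathrm{Exp}(y)$ be the law of independent exponentials with means $y_j$.

Two points of $K$ will matter. The *centroid* is $m=\mathbb EX$. The *analytic center* $z$ maximizes $\sum_j\log x_j$ over $K$. Among laws on the orthant that satisfy the constraints in expectation, $\mathrm{Exp}(z)$ has the largest entropy, and conditioning it on $Ax=b$ gives the law of $X$ [1].

**Definition 3.1** (Balanced polytope). For a positive $y\in K$, let $P(y)$ be the orthogonal projection onto the row space of $A\,\mathrm{diag}(y)$. Its diagonal entries are the *leverage scores*, and their average is $d/N$. We call $K$ *$\Lambda$-balanced at $y$* if they all lie in $[\Lambda^{-1}d/N,\ \Lambda d/N]$.

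For $E\subseteq[N]$, we write $x_E$ for a subvector and $P_E$ for a principal submatrix. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$.

### 3.2 Conditioning as a Membership Inference Problem

**Definition 3.2** (Trade-off function [10]). $\mathrm{Test}(\pi_0;\pi_1)(\alpha)$ is the least type II error of a test of $\pi_0$ against $\pi_1$ whose type I error is at most $\alpha$. The Gaussian trade-off function is $g_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$.

Let $Y\sim\mathrm{Exp}(z)$ and $F=[N]\setminus E$. Suppose that $AY$ and $A_FY_F$ have densities $p$ and $p_F$. By Bayes' rule, the density of $X_E$ relative to $Y_E$ is
$$p_F(b-A_Ex_E)/p(b).$$
This is the likelihood ratio for deciding whether the values $x_E$ took part in a sum that was published as $b$.

Suppose we replace $p_F$ by a Gaussian density, as in [20]. The logarithm of the ratio then becomes, up to a constant,
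$$-\tfrac12\,\xi_E^\top P_E(I-P_E)^{-1}\xi_E,\qquad \xi_j=x_j/z_j-1,\quad P=P(z).\tag{1}$$
Formula (1) is only a heuristic. We prove a corrected version in Appendix C.

## 4 Independence around the Centroid

Throughout this section, $K$ is $\Lambda$-balanced at $m$, $P=P(m)$, and
$$d\le N/(\log N)^{C_0},\qquad N\ge N_0(\Lambda).$$
The constants $c,C,C_0>0$ are absolute. The proofs are in Appendix C.

**Theorem 4.1** (Distance from independence). *For every $E\subseteq[N]$,*
$$c\min\{1,\|P_E\|_{\mathrm F}\}\ \le\ d_{\rm TV}\big(X_E,\mathrm{Exp}(m_E)\big)\ \le\ C\|P_E\|_{\mathrm F}.$$

In particular, each coordinate is at distance of order $d/N$ from an exponential. Every set of $o(N/d)$ coordinates is close to $\mathrm{Exp}(m_E)$, and no set of $\Omega(N^2/d^2)$ coordinates is. Between these sizes, the answer depends on how $E$ meets the constraints. The next result describes the transition.

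**Theorem 4.2** (Gaussian trade-off). *Fix $\Lambda$ and let $N\to\infty$. Suppose that $\|P_E\|\to0$ and*
$$\frac12\Big(\|P_E\|_{\mathrm F}^2+\sum_{i\in E}P_{ii}^2\Big)\to\mu^2<\infty .$$
*Then $\mathrm{Test}(\mathrm{Exp}(m_E);X_E)\to g_\mu$ uniformly on $[0,1]$, and the total variation distance tends to $2\Phi(\mu/2)-1$.*

Our estimates also cover linear statistics. Since $P(X/m-\mathbf 1)=0$, it suffices to consider directions in the kernel of $P$.

**Theorem 4.3** (Linear statistics). *If $|v|=1$ and $Pv=0$, then*
$$d_{\rm TV}\Big(\sum_jv_j(X_j/m_j-1),\ \mathcal N(0,1)\Big)\le C\|v\|_4^2+(\log N)^C\frac dN .$$

**Remark 4.1** (On the range of $d$). A product of simplices with a fixed number $r\ge2$ of coordinates each is $1$-balanced and has $d=N/r$. Its coordinates are scaled Beta variables and do not become exponential. Thus our range is optimal up to the logarithmic factor.

## 5 The Reach of the Maximum Entropy Principle

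The maximum entropy principle uses the means $z$ in place of $m$. We now determine the cost of this substitution. The proofs are in Appendix D.

**Theorem 5.1** (Validity below $N^{2/3}$). *Let $K$ be $\Lambda$-balanced at $z$, with $N\ge N_0(\Lambda)$. For every $E\subseteq[N]$,*
$$d_{\rm TV}\big(X_E,\mathrm{Exp}(z_E)\big)\le C_\Lambda|E|\,d^{3/2}/N .$$
*If $d^{3/2}/N\le c_\Lambda$, then also $\max_j|m_j/z_j-1|\le C_\Lambda d^{3/2}/N$, and $K$ is $2\Lambda$-balanced at $m$.*

In this range, the hypothesis of Section 4 can therefore be verified by solving a convex program.

**Theorem 5.2** (Failure from $N^{2/3}$ on). *Let $d$ be even and larger than an absolute constant, let $r\ge2$ be an integer, and put $N=1+3dr/2$. There is a polytope with these parameters that is $4$-balanced at $z$ and has a coordinate $j$ with*
$$d_{\rm TV}\big(X_j,\mathrm{Exp}(z_j)\big)\ge c\min\{1,d^{3/2}/N\}.$$

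**Remark 5.1** (On balance at the centroid). A variant of this polytope has $d\asymp N^{2/3}$ and is balanced at $z$, yet one of its coordinates is asymptotically half-normal. Hence balance at $m$ cannot be replaced by balance at $z$ in Theorem 4.1.

## 6 Evaluation on Stochastic Tensors

If the coordinate permutations preserving $K$ act transitively, then $K$ is $1$-balanced at its centroid. We work out one such family.

Fix $k\ge3$, and let $K$ consist of the nonnegative arrays indexed by $[n]^k$ in which every axis-parallel line sums to one. Here $N=n^k$ and $d=n^k-(n-1)^k\sim kN^{1-1/k}$. Moreover $I-P=(I-J/n)^{\otimes k}$, where $J$ is the all-ones matrix.

For the block $E=[t]^k$, the matrix $P_E$ has eigenvalues $1-(1-t/n)^j$ with multiplicities $\binom kj(t-1)^{k-j}$. When $1\ll t\ll n$, this gives
$$\|P_E\|\to0,\qquad\|P_E\|_{\mathrm F}^2\sim kt^{k+1}/n^2,\qquad\sum_{i\in E}P_{ii}^2\sim k^2t^k/n^2 .$$
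The block is therefore close to independent exponentials of mean $1/n$ exactly when $t=o(n^{2/(k+1)})$. If $t\sim a\,n^{2/(k+1)}$, its trade-off function converges to $g_\mu$ with $\mu^2=ka^{k+1}/2$.

## 7 Conclusion and Future Work

For balanced polytopes, equivalence of ensembles has two thresholds. The maximum entropy means are reliable up to $N^{2/3}$ constraints, whereas independence and exponential marginals persist for almost linearly many. We have not removed the logarithmic factor from the second range, and our results assume comparable leverage scores. Other base distributions, especially discrete ones, would need a substitute for our integration by parts identity.

## A Setting and Tools

**Normalization.** We rescale the coordinates so that a chosen positive point of $K$ becomes $\mathbf 1$. Then
$$K=\{x\ge0:U\xi=0\},\qquad\xi=x-\mathbf 1,$$
where $U$ has orthonormal rows and columns $u_j\in\mathbb R^d$. Put $P=U^\top U$ and $\varepsilon=\max_j|u_j|^2\ge1/N$.

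We assume $K\subseteq[0,2N]^N$ and $\varepsilon\le(\log N)^{1-C_0}$. Both conditions hold in Section 4 when the chosen point is $m$. For the first, recall that the centroid divides every chord through it in a ratio of at most $\dim K:1$.

**Conventions.** We write $a\prec b$, or $a=\tilde O(b)$, if $|a|\le(\log N)^Cb$ for large $N$. The exponent is absolute and does not depend on $C_0$. We choose $C_0$ so large that every $\tilde O(\sqrt\varepsilon)$ below is $o(1)$.

A quantity is *negligible* if it is $O(N^{-k})$ for every $k$, uniformly in the other data. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. For functions defined only on $K$, gradients are taken along $K$. For vector-valued maps, $\nabla$ denotes the Jacobian.

**Published results.** We use the following facts.

**(T1)** A log-concave vector in $\mathbb R^N$ with covariance at most $3I$ satisfies $\mathrm{Var}\,\varphi\le C_P\mathbb E|\nabla\varphi|^2$ with $C_P\le C\log N$ [18]. Consequently, every $1$-Lipschitz $\varphi$ satisfies $\mathbb P(|\varphi-\mathbb E\varphi|>t\sqrt{C_P})\le Ce^{-ct}$ [13].

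**(T2)** For a polynomial of degree at most two in a log-concave vector, the $L^1$, $L^2$ and $L^4$ norms agree up to absolute constants [4].

**(T3)** Under $\mathrm{Exp}(\mathbf 1)$ in any dimension, $\mathbb E|\varphi-\mathbb E\varphi|\le C\,\mathbb E|\nabla\varphi|$ and $\mathrm{Var}\,\varphi\le C\,\mathbb E|\nabla\varphi|^2$ [3]. For a Lipschitz probability density $R$ relative to this law,
$$\mathbb E[R\log R]\le\mathbb E\Big[R\sum_iY_i(\partial_i\log R)^2\Big].$$
This is Gross's inequality [14] applied with $Y_i=(G_i^2+G_i'^2)/2$.

## B Covariance Estimates by a Continuity Argument

To apply (T1) we need a covariance bound. We obtain one by deforming the measure.

For $\beta\ge1$, let $\pi_\beta$ be the law on $K$ with density proportional to
$$\prod_jx_j^{\beta-1}\,e^{-\beta\langle\theta,x\rangle},$$
where $\theta=\theta(\beta)$ is chosen so that the mean is $\mathbf 1$. The mean map of this exponential family is a diffeomorphism from $\ker U$ onto the relative interior of $K$. Hence $\theta$ exists and is unique modulo the row space of $U$. By the implicit function theorem, the covariance of $\pi_\beta$ is continuous in $\beta$. If $\mathbf 1$ is the centroid, then $\pi_1$ is uniform and we take $\theta(1)=0$.

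In Lemmas B.1–B.4, we let $X\sim\pi_\beta$ and **assume that $\mathrm{Cov}\,X\preceq3I$**.

### B.1 A convex set of overwhelming probability

Fix a possibly empty set $E$ with $\|P_E\|\le1/2$, and let $F$ be its complement. Define
$$D=\mathrm{diag}(x_F),\qquad M=U_FDU_F^\top,\qquad\Sigma=U_FU_F^\top\succeq\tfrac12I,\qquad\alpha_j=U_E^\top\Sigma^{-1}u_j\quad(j\in F).$$
Note that $|\alpha_j|\le2\sqrt\varepsilon$. Let
$$\nu(x)=\max\Big\{\|\xi\|_\infty,\ \frac{\|M-\Sigma\|}{\sqrt\varepsilon},\ \max_{j:\,\alpha_j\ne0}\frac{|\langle\alpha_j,\xi_E\rangle|}{|\alpha_j|}\Big\}.$$
This function is convex. It is $1$-Lipschitz, because $\sum_j\langle u_j,w\rangle^4\le\varepsilon$ for unit vectors $w$.

With $L=\log^3N$, put
$$\mathcal G=\{x\in K:\nu\le2L\},\qquad\chi=\min\{1,(2-\nu/L)_+\}.$$
On $\mathcal G$ we have $\frac13I\preceq M\preceq2I$.

**Lemma B.1** (Concentration). *W.o.p., $\nu(X)\le L$, and hence $\chi(X)=1$.*

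*Proof.* The linear functionals in $\nu$ are covered by (T1). For the matrix term, take an independent copy $X'$ and put $G=\sum_{j\in F}(X_j-X_j')u_ju_j^\top$. For odd $p$, symmetry gives $\mathbb EG^p=0$. Also,
$$\|\partial_jG^p\|_{\mathrm F}\le\sum_{k<p}|G^ku_j|\,|G^{p-1-k}u_j|\le p\,|u_j|\,|G^{p-1}u_j|.$$
The Poincaré inequality tensorizes. Applying it to each entry of $G^p$ gives
$$\mathbb E\,\mathrm{tr}\,G^{2p}\le2C_Pp^2\varepsilon\,\mathbb E\,\mathrm{tr}\,G^{2p-2}.$$
By the inequalities of Hölder and Jensen, $\mathbb E\,\mathrm{tr}(M-\Sigma)^{2p}\le d(2C_Pp^2\varepsilon)^p$. Take $p\approx\log^2N$ and apply Markov's inequality. ∎

### B.2 Integration by parts

Where $M$ is invertible, set $H=U_F^\top M^{-1}U_F$, $h_j=H_{jj}$, and
$$\tau=D-DHD,\qquad s=M^{-1}\big(U_E\xi_E+U_FD(\mathbf 1-\theta_F-h/\beta)\big),\qquad\zeta=\mathbf 1-\theta_F-h/\beta-U_F^\top s .$$
We extend $\tau$ by zeros to an $N\times N$ matrix. Then $U\tau=0$, and $0\preceq\tau\preceq\mathrm{diag}(x)$ on $\mathcal G$.

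**Lemma B.2** (Stein identity). *If $\varphi$ is Lipschitz on $K$ and vanishes outside $\mathcal G$, then for $j\in F$,*
$$\mathbb E[\varphi\,(\xi_j-X_j\zeta_j)]=\beta^{-1}\mathbb E[(\tau\nabla\varphi)_j].$$
*In particular, $\mathbb E[\chi X_j\zeta_j]$ is negligible.*

*Proof.* Each column of $\tau$ is a vector field with values in $\ker U$, so its divergence along $K$ equals its divergence in $\mathbb R^N$. Its $i$-th entry vanishes when $x_i=0$, so it is tangent to the boundary of $K$.

From $\partial_iH_{kj}=-H_{ki}H_{ij}$ we obtain the vector of column divergences:
$$\mathrm{div}\,\tau=\mathbf 1-DH\mathbf 1-D(I-HD)h .$$
The density contributes
$$\tau\nabla\log\pi_\beta=(\beta-1)(\mathbf 1-DH\mathbf 1)-\beta D(I-HD)\theta_F .$$
On $K$ we have $U_F\mathbf 1=U_E\xi_E+U_FD\mathbf 1$. The two displays therefore add up to $\beta(D\zeta-\xi_F)$, and the divergence theorem gives the identity. For the last claim, take $\varphi=\chi$ and use Lemma B.1 and $\mathbb E\xi=0$. ∎

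**Lemma B.3** (Derivatives). *On $\mathcal G$,*
$$\partial_is=M^{-1}u_i\quad(i\in E),\qquad\partial_js=\zeta_jM^{-1}u_j+t_j\quad(j\in F),$$
*where the matrix with columns $t_j$ has norm at most $C\varepsilon$. Moreover, $|\nabla h_j|\le C\varepsilon^{3/2}$ and $\|\nabla h\|\le C\varepsilon$.*

*Proof.* Differentiating $Ms$ gives the formulas, with $t_j=\beta^{-1}M^{-1}\sum_{k\in F}x_kH_{kj}^2u_k$. We have
$$|H_{kj}|\le C\varepsilon,\qquad\sum_jH_{kj}^2\le C\varepsilon,\qquad\sum_kx_kH_{kj}^2=h_j .$$
Since $\partial_kh_j=-H_{kj}^2$, the bounds on $h$ follow. For a unit vector $w$, put $w_k=\langle w,M^{-1}u_k\rangle$. By Cauchy–Schwarz,
$$\sum_j\langle w,t_j\rangle^2\le\sum_jh_j\sum_kx_kw_k^2H_{kj}^2\le C\varepsilon^2\,w^\top M^{-1}w.\qquad∎$$

The derivative of $\zeta$ involves $\zeta$ itself. The next lemma resolves this circularity.

**Lemma B.4** (Self-bounding). *Let $\omega:\mathcal G\to\mathbb R^F$ be smooth and let $a>0$. Suppose that for all $j$,*
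$$|\nabla\omega_j|\prec\sqrt\varepsilon\,(\|\omega\|_\infty+a)\ \text{ on }\mathcal G,\qquad\mathbb E[\chi X_j\omega_j]\prec\sqrt\varepsilon\,a .$$
*Then $\|\omega\|_\infty\prec\sqrt\varepsilon\,a$ w.o.p. In addition, $\mathbb E[1_{\mathcal G}\|\omega\|_\infty^4]\le Ca^4$ and $\mathbb E[1_{\mathcal G}\|\omega\|_\infty^2]\prec\varepsilon a^2$.*

*Proof.* Put $Z=\|\omega\|_\infty+a$. Since $\mathcal G$ is convex, $\log Z$ and $\omega_j/Z$ are $\tilde O(\sqrt\varepsilon)$-Lipschitz on it. Extend them to $K$ with the same Lipschitz constants. By (T1), there are numbers $Z_0>0$ and $y_j\in[-1,1]$ such that $\mathbb E[1_{\mathcal G}Z^4]\le CZ_0^4$ and, w.o.p.,
$$Z=Z_0(1+\tilde O(\sqrt\varepsilon)),\qquad\omega_j=Z_0y_j+\tilde O(\sqrt\varepsilon Z_0).$$
In particular $a\le2Z_0$.

The fourth moment bound controls the exceptional event, so $\mathbb E[\chi X_j\omega_j]=Z_0y_j+\tilde O(\sqrt\varepsilon Z_0)$. The second hypothesis now gives $y_j\prec\sqrt\varepsilon$. Hence $\|\omega\|_\infty\prec\sqrt\varepsilon Z_0$ w.o.p. It follows that $(1-o(1))Z_0\le a$, which proves the first two claims. The third follows from them by Cauchy–Schwarz on the exceptional event. ∎

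### B.3 Closing the argument

**Proposition B.1** (Covariance and center). *Under the assumptions of Appendix A alone, $X\sim\pi_1$ satisfies*
$$\|\mathrm{Cov}\,X-(I-P)\|\prec\varepsilon .$$
*Moreover, $\mathbf 1-\theta(1)-\rho$ lies in the row space of $U$ for some $\rho$ with $\|\rho\|_\infty\le3\varepsilon$.*

*Proof.* Take $E=\emptyset$ and any $\beta$ for which the covariance is at most $3I$. Lemma B.3 gives
$$\|\nabla\zeta\|\le C(\|\zeta\|_\infty+\varepsilon),\qquad|\nabla\zeta_j|\le C\sqrt\varepsilon(\|\zeta\|_\infty+\varepsilon).$$
By Lemma B.2, Lemma B.4 applies with $\omega=\zeta$ and $a=\varepsilon$. Thus $\|\zeta\|_\infty\prec\varepsilon^{3/2}$ w.o.p.

Let $v\in\ker U$ be a unit vector, and put $\psi=\chi\langle v,D\zeta\rangle$. Its mean is negligible. On $\mathcal G$ we have $|\nabla\langle v,D\zeta\rangle|\prec\|\zeta\|_\infty+\varepsilon$. Hence (T1) yields
$$\mathbb E\psi^2\prec\varepsilon^2.\tag{2}$$
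Since $UDv=\sum_jv_j\xi_ju_j$, we also have
$$v^\top\tau v=v^\top Dv-|M^{-1/2}UDv|^2,\qquad\mathbb E\,v^\top Dv=1,\qquad\mathbb E|UDv|^2\le3\varepsilon.\tag{3}$$
Apply Lemma B.2 to $\varphi=\chi\langle v,\xi\rangle$ and sum against $v_j$. With (2) and (3), this gives
$$\mathrm{Var}\langle v,X\rangle=1/\beta+\tilde O(\varepsilon).$$

Thus a covariance norm of at most $3$ is automatically at most $2$. For large $\beta$, the measure $\pi_\beta$ is $(\beta-1)/(2N)^2$-strongly log-concave, so its covariance norm is at most $1$. By continuity, the norm is at most $2$ for all $\beta\ge1$. The last display at $\beta=1$ is the first claim. For the second, take $\rho=h+\zeta$ at a point of $\mathcal G$ where $\|\zeta\|_\infty\le\varepsilon$. ∎

## C Proof of Theorems 4.1, 4.2 and 4.3

We scale the centroid to $\mathbf 1$ and take $\beta=1$, $\theta=0$. By Proposition B.1, all lemmas of Appendix B apply.

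Fix a nonempty $E$ with $\|P_E\|\le1/2$. Put $f=\|P_E\|_{\mathrm F}$ and
$$B=U_E^\top\Sigma^{-1}U_E=P_E(I-P_E)^{-1}.$$
Then $f\le\|B\|_{\mathrm F}\le2f$. Balance gives $f\ge1/(\Lambda N)$ and
$$\varepsilon\,\mathrm{tr}P_E\le\Lambda^2\sum_{i\in E}P_{ii}^2\le\Lambda^2f^2.\tag{4}$$

The corrected version of (1) is
$$Q(x_E)=-\sum_{i<j}B_{ij}\xi_i\xi_j-\sum_iB_{ii}\eta_i,\qquad\eta_i=\tfrac12(\xi_i^2-1)-\xi_i,$$
with indices in $E$. Its gradient is $\partial_iQ=B_{ii}-(B\xi_E)_i$.

Let $\mathbb E_0$ denote expectation under $\mathrm{Exp}(\mathbf 1_E)$. Under this law $1,\xi_i,\eta_i$ are orthonormal, since up to sign they are Laguerre polynomials. Therefore
$$\mathbb E_0Q=0,\qquad\mathbb E_0Q^2=\tfrac12\Big(\|B\|_{\mathrm F}^2+\sum_iB_{ii}^2\Big).\tag{5}$$

Let $\tilde{\mathbb E}$ denote expectation under the law of $X$ reweighted by $\chi^2/\mathbb E\chi^2$. The reweighting is negligible in total variation. Let $R$ be the density of $X_E$ under the reweighted law, relative to $\mathrm{Exp}(\mathbf 1_E)$.

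Steps 1–4 show that $\nabla\log R$ is close to $\nabla Q$. Steps 5–7 deduce the three theorems.

**Step 1: An exact formula for the score.** For $i\in E$, consider the field
$$V_i=e_i-\sum_{j\in F}x_j\langle u_j,M^{-1}u_i\rangle e_j .$$
It moves the observed coordinate $i$ and lets the unobserved coordinates absorb the change, so that $UV_i=0$. On $\mathcal G$,
$$\mathrm{div}\,V_i=-\langle u_i,M^{-1}U_F(\mathbf 1-Dh)\rangle=-\langle u_i,s\rangle .$$
If $\varphi(x_E)$ is smooth and vanishes on $\{x_i=0\}$, then $\varphi\chi^2V_i$ is tangent to the boundary of $K$. The divergence theorem gives
$$\tilde{\mathbb E}\,\partial_i\varphi=\tilde{\mathbb E}\big[\varphi\,(\langle u_i,s\rangle-\varrho_i)\big],\qquad\varrho_i=2\langle\nabla\chi,V_i\rangle/\chi.\tag{6}$$
By Lemma B.1, $\tilde{\mathbb E}|\varrho|^2$ is negligible.

Since $U_F$ has rank $d$, the vector $X_E$ has a Lebesgue density. Equation (6) identifies the weak gradient of its reweighted density as a fiber integral of a bounded function. So $R$ is Lipschitz with bounded support, and
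$$\nabla\log R=\tilde{\mathbb E}[\mathbf 1-U_E^\top s+\varrho\mid X_E].\tag{7}$$
Taking $\varphi=x_i$ in (6) also shows that $\tilde{\mathbb E}[X_i\partial_i\log R]=\tilde{\mathbb E}X_i-1$ is negligible.

**Step 2: Removing the Gaussian part.** Put
$$\bar s=s-\Sigma^{-1}U_E\xi_E,\qquad\omega=\mathbf 1-h-U_F^\top\bar s .$$
Then $\zeta_j=\omega_j-\langle\alpha_j,\xi_E\rangle$. On $\mathcal G$ we have $\|M^{-1}-\Sigma^{-1}\|\prec\sqrt\varepsilon$ and
$$|\zeta_j|\prec|\alpha_j|+\|\omega\|_\infty.\tag{8}$$
By Lemma B.3, $\|\nabla\bar s\|\prec\|\omega\|_\infty+\sqrt\varepsilon$. Hence $|\nabla\omega_j|\prec\sqrt\varepsilon(\|\omega\|_\infty+\sqrt\varepsilon)$.

By Lemma B.2, $\mathbb E[\chi X_j\omega_j]$ equals $\mathrm{Cov}(X_j,\langle\alpha_j,X_E\rangle)$ up to a negligible error. Since $j\notin E$, Proposition B.1 bounds this covariance by $(|Pe_j|+\tilde O(\varepsilon))|\alpha_j|\prec\varepsilon$. Lemma B.4 with $a=\sqrt\varepsilon$ now gives
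$$\mathbb E[1_{\mathcal G}\|\omega\|_\infty^2]\prec\varepsilon^2.\tag{9}$$
On $\mathcal G$ we also have $|\bar s|\le C\sqrt N(1+\|\omega\|_\infty)$. By the fourth moment bound of Lemma B.4, the terms below that contain $\nabla\chi$ or $1-\chi$ are negligible.

**Step 3: The remainder is nearly constant.** Let $S=U_EU_E^\top$, so that $\|S\|_{\mathrm F}=f$. Let $\hat\alpha_j=U_E^\top M^{-1}u_j$. On $\mathcal G$, Lemma B.3 gives
$$\|U_E^\top\nabla\bar s\|_{\mathrm F}^2\le\|M^{-1}-\Sigma^{-1}\|^2f^2+2\sum_{j\in F}|\hat\alpha_j|^2\zeta_j^2+C\varepsilon^2\,\mathrm{tr}P_E .$$
We have $\sum_j|\hat\alpha_j|^2\le C\,\mathrm{tr}P_E$ and
$$\sum_j|\hat\alpha_j|^4=\sum_j(u_j^\top M^{-1}SM^{-1}u_j)^2\le\varepsilon\|M^{-1}SM^{-1}\|_{\mathrm F}^2\le C\varepsilon f^2 .$$
The same bound holds for $\sum_j|\alpha_j|^4$. Combining these with (8), (9) and (4), we get
$$\mathbb E\big[1_{\mathcal G}\|U_E^\top\nabla\bar s\|_{\mathrm F}^2\big]\prec\varepsilon f^2+\varepsilon^2\,\mathrm{tr}P_E\prec\varepsilon f^2 .$$
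Apply (T1) to each coordinate of $\chi U_E^\top\bar s$. Then insert $U_E^\top s=B\xi_E+U_E^\top\bar s$ into (7) and use conditional Jensen. We obtain
$$\nabla\log R-\nabla Q=w+\Delta(X_E),\qquad\tilde{\mathbb E}|\Delta|^2\prec\varepsilon f^2,$$
for a deterministic vector $w$.

**Step 4: The centroid determines the linear term.** Multiply the $i$-th coordinate of the last identity by $X_i$ and take $\tilde{\mathbb E}$. By Step 1, the term containing $\log R$ is negligible.

With $\Gamma=I-\mathrm{Cov}\,X_E$, we have $\mathbb E[X_i\partial_iQ]=(B\Gamma)_{ii}$. Proposition B.1 gives $|\Gamma e_i|\prec\sqrt\varepsilon$. Thus, up to a negligible error,
$$|w_i|\prec\sqrt\varepsilon\,|Be_i|+(\tilde{\mathbb E}\Delta_i^2)^{1/2}.$$
Summing squares gives $|w|^2\prec\varepsilon f^2$. Since $X_i\prec1$ on $\mathcal G$, we conclude that
$$\tilde{\mathbb E}\sum_{i\in E}(1+X_i)(\partial_i\log R-\partial_iQ)^2=\tilde O(\varepsilon f^2)=o(f^2),\tag{10}$$
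uniformly in $E$. By Cauchy–Schwarz, (T2) and the covariance bound, we also have
$$\tilde{\mathbb E}\sum_{i\in E}(1+X_i)(\partial_iQ)^2+\mathbb E_0|\nabla Q|^2\le Cf^2.\tag{11}$$

**Step 5: Deriving Theorem 4.1.** By (T3), (10) and (11),
$$\mathbb E_0|R-1|\le C\,\tilde{\mathbb E}|\nabla\log R|\le Cf .$$
This proves the upper bound when $f\le1/2$. For larger $f$ it is trivial.

For the lower bound, apply (T3) to $R-Q$, whose mean is $1$. Its gradient is $R(\nabla\log R-\nabla Q)+(R-1)\nabla Q$. Hence
$$\mathbb E_0|R-1-Q|\le o(f)+C\big(\mathbb E_0|R-1|\big)^{1/2}\big(\mathbb E_0[(R+1)|\nabla Q|^2]\big)^{1/2}\le o(f)+Cf^{3/2}.$$
By (5) and (T2), $\mathbb E_0|Q|\ge cf$. The lower bound follows whenever $f\le f_0$, for a small absolute constant $f_0$.

Now let $E$ be any set with $\|P_E\|_{\mathrm F}>f_0$. Adding one index to a set increases the squared Frobenius norm by at most $2\varepsilon$. So $E$ has a subset $E'$ with $f_0/2\le\|P_{E'}\|_{\mathrm F}\le f_0$. The distance for $E$ is at least the distance for $E'$. ∎

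**Step 6: Deriving Theorem 4.2.** We first show that $Q\Rightarrow\mathcal N(0,\mu^2)$ under $\mathbb E_0$. Since $\|B-P_E\|_{\mathrm F}\le2\|P_E\|f\to0$, the variance (5) tends to $\mu^2$.

Replace the pairs $(\xi_i,\eta_i)$, one at a time, by pairs of independent standard Gaussians. The polynomial $Q$ is affine in each pair, and the first two moments match. By Lindeberg's argument, the expectation of a smooth test function of $Q$ changes in total by
$$O\Big(\sum_i|Be_i|^3\Big)=O\big(\|B\|\,\|B\|_{\mathrm F}^2\big)=o(1).$$
After the replacement, $Q$ is a Gaussian variable plus an independent centered Gaussian quadratic form with vanishing operator norm. It is therefore asymptotically normal.

Next let $W=Re^{-Q}$. For $T\ge1$, define
$$\varphi_T=\frac W{1+W}\,\min\{1,(2+Q/T)_+\}.$$
On $\{Q\ge-2T\}$ we have $W^2/(1+W)^4\le Re^{2T}$. So (T3), (10) and (11) give $\mathrm{Var}_0\,\varphi_T\le o(1)e^{2T}+O(T^{-2})$.

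The function $\varphi_T$ equals $W/(1+W)$ outside $\{Q<-T\}$, an event of probability $O(T^{-2})$. Letting $N\to\infty$ and then $T\to\infty$ shows that $\mathrm{Var}_0(W/(1+W))\to0$. Along subsequences, $W$ therefore converges in probability to a constant in $[0,\infty]$.

By (T3), (10) and (11), $\mathbb E_0[R\log R]$ is bounded. Thus $R=We^Q$ is uniformly integrable with mean $1$, which forces the constant to be $e^{-\mu^2/2}$. So $R$ converges in law, and in Wasserstein-1 distance, to the likelihood ratio of $\mathcal N(\mu,1)$ against $\mathcal N(0,1)$.

By the Neyman–Pearson lemma, the optimal power at level $\alpha$ is $\inf_{t\ge0}\{t\alpha+\mathbb E_0(R-t)_+\}$. The total variation distance is $\mathbb E_0(R-1)_+$. Both are $1$-Lipschitz in the Wasserstein-1 distance, and the theorem follows. ∎

**Step 7: Deriving Theorem 4.3.** Take $E=\emptyset$ and $Z=\langle v,\xi\rangle$. By Stein's lemma [6], it suffices to bound $\mathbb E[Z\varphi(Z)-\varphi'(Z)]$ over Lipschitz $\varphi$ with $|\varphi|,|\varphi'|\le2$.

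Apply Lemma B.2 to $\chi\varphi(Z)$. Up to a negligible error, this expectation equals
$$\mathbb E[\psi\,\varphi(Z)]+\mathbb E[\chi\,(v^\top\tau v-1)\,\varphi'(Z)].$$
Now use (2), (3) and $\mathrm{Var}(v^\top Dv)\le3\|v\|_4^4$. ∎

## D Proof of Theorems 5.1 and 5.2

### D.1 Proof of Theorem 5.1

Scale $z$ to $\mathbf 1$. Optimality of $z$ means that $P\mathbf 1=\mathbf 1$, so $\sum_jx_j=N$ on $K$. Put
$$\gamma=\varepsilon^{3/2}\sqrt N\le\Lambda^{3/2}d^{3/2}/N,$$
and note that $\varepsilon\le\gamma$. We may assume that $\gamma$ is below a small absolute constant, since otherwise the claims are trivial or vacuous. Then $\varepsilon\le N^{-1/3}$, and Appendix B applies.

Choose $\theta$ so that the law proportional to $e^{-\langle\theta,x\rangle}$ on $K$ has mean $\mathbf 1$. Adding a vector of the row space to $\theta$ does not change this law. By Proposition B.1, we may therefore take $\|\theta\|_\infty\le3\varepsilon$.

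For $t\in[0,1]$, let $\mathbf 1+v(t)$ be the mean under the tilt $t\theta$. The path $v$ is continuous, $Pv=0$, $v(1)=0$, and $\mathbf 1+v(0)$ is the centroid.

Suppose that $\|v(t)\|_\infty\le1/10$. Rescaling $\mathbf 1+v$ to $\mathbf 1$ changes each leverage score by a factor of at most $(11/9)^2<3/2$. Apply Proposition B.1 in the rescaled coordinates and transform back. With coordinatewise operations, we find that
$$\frac{\mathbf 1-\rho}{\mathbf 1+v}-t\theta\ \text{ lies in the row space of }U,\qquad\|\rho\|_\infty\le5\varepsilon .$$
Since $1/(1+v_j)=1-v_j+v_j^2/(1+v_j)$, applying $I-P$ gives
$$v=(I-P)w,\qquad w=\frac{v^2-\rho}{\mathbf 1+v}-t\theta,\qquad|w_j|\le\frac{|v_j|}9+9\varepsilon .$$
Because $|v|\le|w|$, we get $|w|\le11\varepsilon\sqrt N$. Then $|v_j|\le|w_j|+\sqrt\varepsilon|w|$ yields $\|v\|_\infty\le C\gamma<1/20$.

By continuity, this bound holds for every $t$, including $t=0$. This proves the estimate on $m_j/z_j$ and shows that $K$ is $2\Lambda$-balanced at $m$.

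Finally, Theorem 4.1 and $\|P(m)_E\|_{\mathrm F}\le\mathrm{tr}\,P(m)_E$ give $d_{\rm TV}(X_E,\mathrm{Exp}(m_E))\le C|E|\varepsilon$. Changing the means from $m$ to $z$ costs at most $C|E|\gamma$. ∎

### D.2 Proof of Theorem 5.2 and Remark 5.1

Take a distinguished coordinate $x_0$ and disjoint groups of coordinates $I_1,\dots,I_d$ with sizes $r_k$. Set
$$(r_k,a_k)=\begin{cases}(r,\ d^{-1}-d^{-1/2}),&k\le d/2,\\(2r,\ d^{-1}+d^{-1/2}),&k>d/2.\end{cases}$$
Impose the constraints
$$a_k(x_0-1)+\sum_{j\in I_k}x_j=r_k,\qquad k=1,\dots,d .$$
The point $\mathbf 1$ is feasible, and the rows of $A$ add up to $\mathbf 1$. Hence $K$ is bounded and $z=\mathbf 1$.

We have $AA^\top=\mathrm{diag}(r_k)+aa^\top$ and $|a|^2=1+1/d$, so $rI\preceq AA^\top\preceq3rI$. All leverage scores therefore lie in $[1/(3r),2/r]$. Since $1/(2r)\le d/N\le2/(3r)$, the polytope is $4$-balanced at $z$.

Given $x_0$, the other coordinates range over a product of simplices. Up to a constant, the log-density of $X_0$ is thus the concave function
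$$\ell(x)=\sum_k(r_k-1)\log\big(r_k-a_k(x-1)\big).$$
Its slope at zero is
$$\ell'(0)=-\sum_ka_k\frac{r_k-1}{r_k+a_k}=-1+\sum_k\frac{a_k}{r_k}+O(1/r)=-1-\frac{\sqrt d}{4r}+O(1/r).$$
For large $d$, concavity gives $\ell'\le-\lambda$ throughout the support, where $\lambda=1+\sqrt d/(8r)$. Hence $\mathbb P(X_0>1)\le e^{-\lambda}$, and
$$d_{\rm TV}(X_0,\mathrm{Exp}(1))\ge e^{-1}-e^{-\lambda}\ge c\min\{1,d^{3/2}/N\}.$$

For Remark 5.1, reverse the signs of $d^{-1/2}$, take $d=16r^2$, and let $r\to\infty$. The same computation gives $\ell'(0)=O(1/r)$. For $x=O(\sqrt r)$ we have $\ell''(x)=-(3+o(1))/(4r)$. Therefore $\ell(t\sqrt r)-\ell(0)\to-3t^2/8$ for every $t\ge0$. Concavity supplies a uniform exponential tail bound, so $X_0/\sqrt r$ converges in total variation to a half-normal law. ∎
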